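# Fair Re-Wrapping: Tight Size Bounds for Compositions of Tree Wrappers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\alpha$-tree corrects an unfair black-box classifier by rescaling its logit, and the corrected classifier can be corrected again. We determine what this repetition is worth. With weak splits of edge $\gamma$, one tree needs $(1/\varepsilon)^{\Theta(1/\gamma^2)}$ leaves to reach error $\varepsilon$, whereas a composition of $\alpha$-trees needs $(1/\varepsilon)^{\Theta(1/\gamma)}$ leaves in total. For removing a fixed share of the errors of an accurate black box, and for boosting with rule lists, we find the exact exponent,
$$\kappa=\log\tfrac{2}{1+\gamma}\Big/\log\tfrac{1+\gamma}{1-\gamma}.$$
More generally, if successive wrappers apply monotone maps to a score with $k$ levels, the optimal size is $\exp\Theta_k\big((\log(1/\varepsilon)/\gamma)^{1/(k-1)}\big)$, up to powers of $\varepsilon$. The same hierarchy governs fairness for overlapping groups, with no weak learning assumption. The lower bounds rest on a sharp inequality for lists of low-degree polynomials.

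## 1 Introduction

Post-processing lets the user of a model repair its unfairness without retraining it. Soen et al. (2022) ask that such a repair be explainable, that it converge, and that it compose with later repairs. Their $\alpha$-trees have all three properties. However, their convergence bound calls for $(1/\varepsilon)^{O(\log(1/\varepsilon)/\gamma^2)}$ leaves, and no single tree can avoid exponential growth in $1/\gamma^2$. This puts explainability in conflict with convergence.

Composition suggests a way out. AdaBoost replaces one huge tree by a short sum of stumps, so one may hope to replace one huge wrapper by a short sequence of small ones. Such sequences also arise whenever a model is patched after each audit. We ask how small they can be.

**Our contribution** is a tight answer. Composing $\alpha$-trees lowers the exponent from order $1/\gamma^2$ to order $1/\gamma$, and no training method can lower it further. The obstruction is that the next decision depends on earlier wrappers only through the current decision. If wrappers instead pass on one of $k$ ordered grades, every added grade improves the exponent by an amount that we determine. The table gives the logarithm of the optimal worst-case size, for small $\gamma$ and $\varepsilon$.

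| Wrapper | Error $\varepsilon$ from edge $\gamma$ | $\varepsilon$-fairness, overlapping groups |
|---|---|---|
| One $\alpha$-tree | $\Theta(\log(1/\varepsilon)/\gamma^2)$ (known) | $\Theta(\varepsilon^{-2})$ |
| Composed $\alpha$-trees | $\Theta(\log(1/\varepsilon)/\gamma)$ | $\Theta(\varepsilon^{-1})$ |
| Rule list | $(\kappa+o(1))\log(1/\varepsilon)$ | $\Theta(\varepsilon^{-1})$ |
| $k$ grades | $\Theta_k\big((\log(1/\varepsilon)/\gamma)^{1/(k-1)}\big)\pm O_k(\log\frac1\varepsilon)$ | $\Theta_k(\varepsilon^{-1/(k-1)})$ |

Proofs are in the Supplementary Material.

## 2 Related Work

Three lines of work are relevant.

**(I) Boosting with trees.** Kearns and Mansour (1999) obtained size $(1/\varepsilon)^{O(1/\gamma^2)}$ for one tree. Soen et al. (2022) adapt their analysis of the entropy criterion, in an algorithm called TopDown, and observe that composing wrappers multiplies their $\alpha$-values. Bressan et al. (2024) classify how the depth of an approximating tree depends on accuracy.

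**(II) Fairness for many groups.** Existing methods output mixtures (Agarwal et al., 2018; Kearns et al., 2018), repeatedly updated scores (Kim et al., 2019), or decision lists (Tosh and Hsu, 2022; Globus-Harris et al., 2022). Our fairness upper bound uses the minimax argument of Trevisan et al. (2009).

**(III) The coin problem.** The closest technical work concerns telling two biased coins apart. Over $\mathbb F_2$, the required degree is $\Omega(1/\gamma)$ for constant error (Limaye et al., 2019; Chattopadhyay et al., 2019), and $\Theta(\log(1/\varepsilon)/\gamma)$ in general (Srinivasan, 2023). For small $\gamma$, the last result would give the order of our lower bound for composed $\alpha$-trees, but not the exponent $\kappa$. Our Theorem 3 has the exact constant and covers arbitrarily long lists of polynomials. It uses Hilbert functions, following Smolensky (1993).

Bounded-width lower bounds for the coin problem are known for read-once programs (Brody and Verbin, 2010; Steinberger, 2013). They do not cover wrappers, which may reuse splits. Monotone programs can be simulated by shallow circuits (see Doron et al., 2021), but spending several layers per grade loses the power $1/(k-1)$. We combine Theorem 3 with the approximators of Razborov (1987) and a state reduction in the style of Krohn and Rhodes (1965). The list structure of width-two programs is also used by Bogdanov et al. (2013).

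Our constructions adapt three known devices: waiting for extreme evidence (Hellman and Cover, 1970), symmetric polynomials with Lucas's theorem (see Srinivasan, 2023), and AND–OR amplification (O'Donnell and Wimmer, 2007; Amano, 2009).

## 3 Setting and Motivating Example

Let $\mathcal X$ be a finite domain, such as a training sample, with distribution $\mathsf M$. Logarithms are natural, and $\iota(u)=\log\frac u{1-u}$. The black box is a posterior $\eta_{\rm u}$ with $0<|\iota(\eta_{\rm u}(x))|\le B$. Write $\tilde\iota(x)=\iota(\eta_{\rm u}(x))/B$, and let $b=\operatorname{sign}\tilde\iota$ be its decision. Trees use splits from a set $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ that is closed under negation and contains $b$ and the constants.

An **$\alpha$-tree** is a binary tree with nonzero real leaves. It transforms a posterior by
$$\eta\ \mapsto\ \frac{\eta^{\alpha(x)}}{\eta^{\alpha(x)}+(1-\eta)^{\alpha(x)}},\tag{1}$$
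that is, it multiplies the logit by $\alpha(x)$.

**Definition 1.** The *size* of each wrapper below is its total number of leaves.

- An **$\alpha$-chain** is a composition of $\alpha$-trees $\alpha_1,\alpha_2,\dots$. Its decision is $b\prod_i\operatorname{sign}\alpha_i$, whether or not logits are clipped between trees.
- A **$k$-chain** starts from a grade in $[k]$ determined by $\eta_{\rm u}(x)$. It then applies a sequence of trees whose leaves carry monotone (non-decreasing or non-increasing) maps $[k]\to[k]$. A final map $[k]\to\{\pm1\}$ gives the decision.
- An **override chain** is a $2$-chain whose leaves say "accept", "reject" or "keep". Read backwards, it is a rule list.

As far as decisions go, an $\alpha$-chain is a $2$-chain whose leaves say "keep" or "reverse".

For boosting, let $y:\mathcal X\to\{\pm1\}$ be the desired decision. The error of a decision function $f$ is $\Pr_{\mathsf M}[f\ne y]$.

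**Assumption 1.** For every distribution $\mathsf D$ on $\mathcal X$, some $h\in\mathcal H$ has $\mathbb E_{\mathsf D}[y\,\tilde\iota\,h]\ge\gamma$.

This is the edge condition (i) of Soen et al., required on all distributions, as is usual in boosting. We do not need their condition (ii). Throughout, $0<\gamma<1$ and
$$p=\frac{1+\gamma}2,\qquad q=1-p,\qquad \rho=\frac qp,\qquad \theta=\log\frac pq,\qquad \kappa=\frac{\log(1/p)}{\theta}.$$
We have $\theta\ge2\gamma$, and $\theta\le2.2\gamma$ when $\gamma\le1/2$. As $\gamma\to0$, $\kappa\sim\log2/(2\gamma)$.

**Example.** Suppose that a random test tells correctly, with probability $p$, whether the black box has mistreated an applicant. Draw $d$ tests and act only if they are unanimous. The action is then right with probability $p^d/(p^d+q^d)$, which is (1) with $\alpha=d$. So $d\approx\log(1/\varepsilon)/\theta$ tests suffice.

Unanimity has probability about $p^d\approx\varepsilon^\kappa$, so about $\varepsilon^{-\kappa}$ attempts are needed. A chain pays for each attempt once, while a tree must copy all later attempts below every failed branch. At $\gamma=0.1$ we have $\kappa<3$, and the exponent of a single tree exceeds $34$.

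## 4 Growing Chains

A distribution $\omega$ on $\mathcal H$ defines a *vote* $v(x)=\mathbb E_{h\sim\omega}h(x)$. By the minimax theorem, Assumption 1 provides a vote with $y\tilde\iota v\ge\gamma$ everywhere. Hence
$$y\,b\,v\ge\gamma\quad\text{and}\quad|\tilde\iota|\ge\gamma\qquad\text{on }\mathcal X.\tag{2}$$
A vote with margin $\gamma-\xi$ can be found with $O(\xi^{-2}\log|\mathcal X|)$ calls to a weak learner (Freund and Schapire, 1996). Our constructions sample splits independently from $\omega$, and run in time polynomial in their size bounds.

The example already describes an override chain. An $\alpha$-chain needs more care, because two reversals cancel.

> **Algorithm 1: Flip$(\omega,D,m,N)$**
>
> **Step 1.** For $i=1,\dots,3D$, draw $N$ conjunctions, each of $m$ fresh tests "$h(x)=-1$". Keep each with probability $1/2$. Let $u_i$ be the sum modulo $2$ of those kept.
>
> **Step 2.** Expand $\Phi=\sum_{|I|=D}\prod_{i\in I}u_i$ as a sum modulo $2$ of conjunctions, each of length $d=mD$.
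>
> **Output** one $\alpha$-tree with $d+1$ leaves per conjunction, equal to $-1$ where the conjunction holds and $1$ elsewhere.

The resulting chain reverses $b$ exactly where $\Phi=1$.

**Lemma 1.** Let $\pi(x)=\Pr_{h\sim\omega}[h(x)=-1]$. Let $0<p_0<p_1\le1$, $\vartheta=\log(p_1/p_0)$ and $\delta,\varepsilon\in(0,1/2]$. The parameters of Flip can be chosen so that
$$D\le18\log(2/\delta),\qquad d\le\frac{\log(1/\varepsilon)}\vartheta+D\Big(1+\frac3\vartheta\Big),$$
there are at most $32^Dp_1^{-d}$ conjunctions, and for every $x$,
$$\pi(x)\ge p_1\Rightarrow\Pr[\Phi(x)=0]\le\delta,\qquad \pi(x)\le p_0\Rightarrow\Pr[\Phi(x)=1]\le\varepsilon.$$

With more grades, amplification steps can be nested.

**Lemma 2.** For integers $k,m\ge2$ and every $\omega$, there is a random $k$-chain of size $2^{O(km)}$, with non-decreasing maps, whose decision at each $x$ differs from $\operatorname{sign}v(x)$ with probability at most
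$$2\exp\big(-\min\{2(m/2)^{k-1}|v(x)|,\ m\}\big).$$
The same holds with $bv$ in place of $v$.

## 5 Formal Properties

For a class of wrappers, let $S(\gamma,\varepsilon)$ be the least size that suffices for error at most $\varepsilon$ on every instance satisfying Assumption 1. A subscript names the class. Unless stated otherwise, $C$ is an absolute constant and $\varepsilon\le1/8$.

**Does composition speed up convergence? Yes, by a square root in the exponent.**

**Theorem 1.** With $H$ the binary entropy,
$$(4\varepsilon)^{-H(p)/(\gamma\theta)}\le S_{\rm tree}\le(1/\varepsilon)^{C/\gamma^2},$$
$$\tfrac12(4\varepsilon)^{-\kappa}\le S_{\alpha\text{-chain}}\le(1/\varepsilon)^{C/\gamma},$$
$$\tfrac12(4\varepsilon)^{-\kappa}\le S_{\rm override}\le16\Big\lceil\frac{\log(2/\varepsilon)}\theta\Big\rceil\log(2/\varepsilon)\,(2/\varepsilon)^\kappa .$$
For log-loss at most $\varepsilon$, $\alpha$-chains of size $(1/(\gamma\varepsilon))^{C/\gamma}$ suffice, and size $\frac12(6\varepsilon)^{-\kappa}$ can be necessary.

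The order of the first line is classical and is included for comparison.

**Can $\alpha$-chains attain the exponent $\kappa$? Yes, when repairing an accurate black box.** A typical post-processing goal is to remove, say, 99% of an already small error.

**Theorem 2.** Fix $\gamma,\delta\in(0,1)$. Consider the instances satisfying Assumption 1 on which the black box has error $\varepsilon\le1/2$. Let $R(\varepsilon)$ be the least size of $\alpha$-chain that suffices on all of them for error at most $\delta\varepsilon$. Then
$$c\,\varepsilon^{-\kappa}\le R(\varepsilon)\le C\,\varepsilon^{-\kappa}\log(1/\varepsilon),$$
where $c,C>0$ depend only on $\gamma$ and $\delta$.

**Can many shallow trees replace deep ones? No.** The next inequality underlies our lower bounds for chains. For $c\in\{0,1\}^n$, let $\mu_c$ be the law of $c$ with each bit flipped independently with probability $q$.

**Theorem 3.** Let $P_1,\dots,P_N$ be polynomials of degree at most $d$ over any field. Let $A_0\subseteq\{0,1\}^n$ be a possibly empty union of subcubes, of codimensions $w_1,w_2,\dots$. Put $A_j=A_{j-1}\cup\{P_j\ne0\}$ and $R_j=A_j\setminus A_{j-1}$. Then
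$$\sum_{j=1}^N\min_c\mu_c(R_j)\ \ge\ \rho^{\,d}\Big(\max_c\mu_c(A_N)-\sum_ip^{w_i}\Big).$$

For a single polynomial, this gives
$$\mu_c(P\ne0)\ge\rho^{\deg P}\,\mu_{c'}(P\ne0)\qquad\text{for all }c,c',\tag{3}$$
and a monomial attains equality.

For a list ending in $P_N=1$, with $A_0$ empty, it says that the laws of the first nonzero index share mass $\rho^d$ across all centers $c$. Consequently, $\alpha$-chains and override chains of depth-$d$ trees have worst-case error at least $\rho^d/2$, however many trees they contain.

**Does passing a finer score help? Yes, every grade does.**

**Theorem 4.** Let $k\ge2$, $\gamma<1/2$ and $M=(\log(1/\varepsilon)/\gamma)^{1/(k-1)}$. Then
$$\frac\varepsilon k\,2^{M/84}\ \le\ S_{k\text{-chain}}\ \le\ \exp\big(Ck\,(M+\log(1/\varepsilon))\big).$$

Fix $\varepsilon$ and let $\gamma\to0$. Size polynomial in $1/\gamma$ is attained with $k=O(\log\frac1\gamma)$, and requires $k\ge(1-o(1))\log\frac1\gamma/\log\log\frac1\gamma$. Thus $(1+o(1))\log_2\log\frac1\gamma$ bits of score are necessary and sufficient for polynomial size.

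Monotonicity is essential here. With arbitrary maps, five grades compute a majority in polynomial size (Barrington, 1989).

**Would the leafwise assumption of TopDown give the same speed-up? No.** Soen et al. require an edge only on the balanced distributions at the leaves being split. Under that assumption, no form of wrapper improves on an exponent of order $1/\gamma^2$.

**Proposition 5.** For every $n$, there is an instance on which TopDown can grow a complete tree of depth $n$, with every split $\gamma$-witnessing the leafwise assumption. On this instance, every function of the splits with error at most $\varepsilon$ uses at least $\frac\varepsilon2(8\varepsilon)^{-\kappa/\gamma}$ of them.

## 6 Fairness and Societal Considerations

We now drop Assumption 1 and allow randomized decisions, as in Hardt et al. (2016). A randomized rule is described by its mean decision $F:\mathcal X\to[-1,1]$. It has *$\varepsilon$-statistical parity* for a binary attribute if the two acceptance rates differ by at most $\varepsilon$.

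**Theorem 6.** Let $a=2$ for single $\alpha$-trees, $a=1$ for $\alpha$-chains and override chains, and $a=1/(k-1)$ for $k$-chains. Let $\varepsilon$ be sufficiently small. Constants may depend on $k$.

1. For every instance and every rule $f^*:\mathcal X\to[-1,1]$, there is a uniform mixture $F$ of $\lceil4/\varepsilon^2\rceil$ wrappers, each of size $\exp O(\varepsilon^{-a})$, with
$$|\mathbb E_{\mathsf M}[h\,(F-f^*)]|\le\varepsilon\qquad\text{for all }h\in\mathcal H.$$
2. There is an instance with $O(\varepsilon^{-2})$ binary sensitive attributes, all in $\mathcal H$, with the following properties. Some rule has exact statistical parity for every attribute and changes at most $1/4$ of the black box's decisions. Every mixture that has $\varepsilon$-statistical parity for every attribute, and changes at most $3/8$ of the decisions, contains a wrapper of size $\exp\Omega(\varepsilon^{-a})$.

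**Guarantees on parity and proximity.** Take $f^*$ to be the preferred fair rule, however complex. For every group $G$ whose $\pm1$ indicator lies in $\mathcal H$, part 1 matches $\Pr[\text{accept},G]$ to within $\varepsilon/2$. It also matches the fraction of changed decisions to within $\varepsilon/2$. The size does not depend on the number of groups or on how they overlap.

**Guarantees on equality of opportunity.** Let $\eta^*$ be the true posterior of the label $Y$. Suppose that $\mathcal H$ also contains the indicators of the sets $G\cap\{\eta^*\ge u\}$. Integrating over $u$ matches $\Pr[\text{accept},G,Y=1]$ to within $\varepsilon/2$. After dividing by the relevant group masses, this controls true positive rates and subgroup error rates.

**Masking the sensitive attribute.** Suppose that the trees read only proxies, distributed as $\mu_{c(G)}$ in group $G$. By (3), an $\alpha$-chain of depth-$d$ trees reverses decisions in any two groups at rates within a factor $\rho^{-d}$ of each other. Such a chain is equally limited in helping one group and in targeting it, even when the proxies jointly identify the group.

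## 7 Limitations and Conclusion

Our bounds are worst-case statements about size on a given measure. We do not study generalization or report experiments. Three gaps remain:

- The exact exponent for $\alpha$-chains is established in the setting of Theorem 2. Theorem 1 gives only its order.
- Theorem 4 leaves a factor of order $k$ in the exponent.
- Theorem 4 also leaves powers of $\varepsilon$, which matter when $k\ge3$ and $\varepsilon$ is very small.

Composition saves an exponential factor over a single tree, but the precision of the score passed between wrappers limits the saving. A system that expects repeated small repairs should keep a fine score and let each repair shift it across the decision threshold.

# Supplementary Material

## I Proof of Lemma 1

Let $D$ be the least power of two with $D\ge9\log(2/\delta)$, and put
$$m=\Big\lceil\frac{\log(1/\varepsilon)/D+\log16}\vartheta\Big\rceil,\qquad N=\lceil3p_1^{-m}\rceil\le4p_1^{-m}.$$
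The bound on $d=mD$ follows. There are at most $\binom{3D}DN^D\le32^Dp_1^{-d}$ conjunctions.

Fix $x$ and write $\pi=\pi(x)$. Each conjunction of Step 1 is both kept and true with probability $\pi^m/2$. So the $u_i$ are independent, with
$$\Pr[u_i=1]=\tfrac12\big(1-(1-\pi^m)^N\big).$$
If $W$ of them equal $1$, then $\Phi=\binom WD\bmod2$. This is $0$ for $W<D$. By Lucas's theorem, it is $1$ for $D\le W<2D$.

If $\pi\ge p_1$, then $\Pr[u_i=1]\in[0.475,0.5]$. By Hoeffding's inequality,
$$\Pr\big[W\notin[D,2D)\big]\le2e^{-6D(0.14)^2}\le2e^{-D/9}\le\delta.$$
If $\pi\le p_0$, then $\Pr[u_i=1]\le N\pi^m/2\le2e^{-\vartheta m}$. A union bound gives $\Pr[W\ge D]\le8^D(2e^{-\vartheta m})^D\le\varepsilon$. ∎

## II Proof of Lemma 2

Fix $x$. A *bit* is the value $h(x)$ of a fresh $h\sim\omega$, and has mean $v=v(x)$.

**Events.** Let $E_1$ be the event that $m$ bits all equal $+1$. Let $\bar E_i$ be $E_i$ with all bits negated. Write $r_i(v)=\Pr[E_i]$, $a_i=r_i(0)$ and $N_i=\lceil m/a_i\rceil$. Let $E_{i+1}$ be the event that none of $N_i$ independent copies of $\bar E_i$ occurs. Then
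$$r_1(v)=\Big(\frac{1+v}2\Big)^m,\qquad r_{i+1}(v)=(1-r_i(-v))^{N_i}.$$
Since $4^{-a}\le1-a\le e^{-a}$ on $[0,1/2]$, induction gives $4^{-m-1}\le a_i\le1/2$. Hence $N_i=2^{O(m)}$.

For $v\ge0$, put $\Lambda_i=\min\{(m/2)^iv,\ m/2\}$. We claim that
$$r_i(v)\ge e^{\Lambda_i}a_i,\qquad r_i(-v)\le e^{-\Lambda_i}a_i.\tag{4}$$
For $i=1$, use $1+v\ge e^{v/2}$ and $1-v\le e^{-v}$. For the inductive step, use $1-a'\le(1-a)e^{-(a'-a)}$ for $0\le a\le a'\le1$. This gives
$$r_{i+1}(v)\ge a_{i+1}\,e^{m(1-e^{-\Lambda_i})},\qquad r_{i+1}(-v)\le a_{i+1}\,e^{-m(e^{\Lambda_i}-1)}.$$
Both $m(1-e^{-\Lambda_i})$ and $m(e^{\Lambda_i}-1)$ are at least $\frac m2\min\{\Lambda_i,1\}=\Lambda_{i+1}$. This proves (4).

**Routines.** For an interval of grades $[l,l+i]$, we build a routine $\mathrm{Raise}_i$. It fixes $l+i$ and all grades outside the interval. It sends $l$ to $l+i$ if $E_i$ holds, and to $l$ otherwise. Its mirror image is $\mathrm{Lower}_i$. Either routine can use $\bar E_i$ in place of $E_i$.

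$\mathrm{Raise}_1$ is one tree with $m+1$ leaves. $\mathrm{Raise}_{i+1}$, on $[l,l+i+1]$, has three steps:

1. Send all of $[l,l+i]$ to $l+i$.
2. Run $\mathrm{Lower}_i$ on $[l,l+i]$, once for each of the $N_i$ copies of $\bar E_i$.
3. Send $l+i$ to $l+i+1$.

All maps are non-decreasing. The sizes satisfy $s_{i+1}\le N_is_i+2$.

**The chain.** Start at grade $1$ and perform $2N_{k-1}$ rounds on $[1,k]$. A fair coin makes each round either $\mathrm{Raise}_{k-1}$ with a fresh $E_{k-1}$, or $\mathrm{Lower}_{k-1}$ with a fresh $\bar E_{k-1}$. Accept if the final grade is $k$. The size is $2^{O(km)}$.

Apply (4) to $|v|$. The event of each round has probability at least $a_{k-1}/2$, so the probability that none occurs is at most $e^{-m}$. Otherwise the last one to occur decides, and it has the wrong sign with probability at most $e^{-2\Lambda_{k-1}}$. Since $2\Lambda_{k-1}\le m$, the bound follows.

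For $bv$, each tree first tests $b$ and negates its bits when $b=-1$. This at most doubles the size. ∎

## III Proof of Theorem 3

Let $V_r$ be the space of functions on the cube given by polynomials of degree at most $r$. Let $\mathcal B(c,r)$ be the Hamming ball of radius $r$ about $c$. We use one standard fact:

$(*)$ Restriction is a bijection from $V_r$ onto the functions on $\mathcal B(c,r)$.

To check it, substitute $1-x_i$ for $x_i$ where $c_i=1$, so that $c=0$. The monomial indexed by $S$ takes the value $\mathbf 1\{S\subseteq T\}$ at the point with support $T$. Over $|S|,|T|\le r$, this matrix is unitriangular.

For a set $A$, let $\mathsf h_A(r)$ be the dimension of the restriction of $V_r$ to $A$. Define
$$\operatorname{cap}(A)=(1-\rho)\,p^n\sum_{r\ge0}\rho^r\,\mathsf h_A(r).$$
Since $\mu_c(x)=p^n\rho^{\operatorname{dist}(x,c)}$, we also have
$$\mu_c(A)=(1-\rho)\,p^n\sum_{r\ge0}\rho^r\,|A\cap\mathcal B(c,r)|.\tag{5}$$

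**The last set.** By $(*)$, $\mathsf h_A(r)\ge|A\cap\mathcal B(c,r)|$. Hence $\operatorname{cap}(A_N)\ge\max_c\mu_c(A_N)$.

**The first set.** Let $Q$ be a subcube of codimension $w$, and let $c\in Q$. Applying $(*)$ inside $Q$ gives $\mathsf h_Q(r)=|Q\cap\mathcal B(c,r)|$. So $\operatorname{cap}(Q)=\mu_c(Q)=p^w$. As $\mathsf h_A(r)$ is subadditive in $A$, we get $\operatorname{cap}(A_0)\le\sum_ip^{w_i}$.

**The increments.** Fix $r$ and $c$. Let $I_j\subseteq V_r$ consist of the functions vanishing on $A_j$. On $I_{j-1}$, consider the linear map
$$g\ \mapsto\ (gP_j)\big|_{R_j\cap\mathcal B(c,r+d)}.$$
The product $gP_j$ vanishes outside $R_j$. If $g$ is in the kernel, $gP_j$ therefore vanishes on all of $\mathcal B(c,r+d)$. It lies in $V_{r+d}$, so it vanishes identically by $(*)$. As $P_j\ne0$ on $R_j$, it follows that $g\in I_j$. Thus
$$\mathsf h_{A_j}(r)-\mathsf h_{A_{j-1}}(r)=\dim I_{j-1}-\dim I_j\le|R_j\cap\mathcal B(c,r+d)|.$$
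Multiply by $(1-\rho)p^n\rho^r$, sum over $r$, and use (5):
$$\operatorname{cap}(A_j)-\operatorname{cap}(A_{j-1})\le\rho^{-d}\mu_c(R_j).$$
Minimize over $c$ separately for each $j$, and sum over $j$. ∎

## IV Proof of Theorems 1 and 2

### IV.1 Upper bounds

Take $\omega$ satisfying (2). We bound the expected error of a random wrapper, so some realization meets the bound.

**One tree.** By Hoeffding's inequality, the majority of $O(\log(1/\varepsilon)/\gamma^2)$ sampled splits equals $yb$ with probability at least $1-\varepsilon$. Compute it by a complete tree with leaves $\pm1$.

**Override chains.** Let $d=\lceil\log(2/\varepsilon)/\theta\rceil$, and use $N=\lceil p^{-d}\log(2/\varepsilon)\rceil$ trees. Each samples $h_1,\dots,h_d$. If they agree, it sets the decision to $bh_1$, and otherwise it keeps the decision. It has $4d$ leaves.

At each $x$, the probability that no tree acts is at most $(1-p^d)^N\le\varepsilon/2$. The last tree to act is wrong with probability at most $\rho^d\le\varepsilon/2$. The size bound follows from $p^{-d}\le2(2/\varepsilon)^\kappa$.

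**$\alpha$-chains.** By (2), $\pi\ge p$ where $b\ne y$, and $\pi\le q$ where $b=y$. Apply Lemma 1 with $(p_0,p_1)=(q,p)$. The size is at most $(d+1)32^Dp^{-d}$.

With both error parameters equal to $\varepsilon$, we have $d=O(\log(1/\varepsilon)/\gamma)$, which gives Theorem 1.

For Theorem 2, use $\delta/2$ and $\delta\varepsilon/2$ respectively. The expected error is at most $\delta\varepsilon$. Also $D=O_\delta(1)$ and $d\le\log(1/\varepsilon)/\theta+O_{\gamma,\delta}(1)$, which gives the stated size.

**Log-loss.** Take a chain with leaves $\pm1$ and error at most $\varepsilon'=(\gamma\varepsilon/2)^2$. Append the constant $\alpha=\log(1/\varepsilon')/(\gamma B)$. By (2), the final logit has absolute value between $\log(1/\varepsilon')$ and $\log(1/\varepsilon')/\gamma$. The loss is at most
$$\varepsilon'+\varepsilon'\Big(\log2+\frac{\log(1/\varepsilon')}\gamma\Big)\le2\varepsilon'+\frac{\sqrt{\varepsilon'}}\gamma\le\varepsilon.$$

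### IV.2 The coin model

Let $\mu_\pm$ be the law of $x\in\{\pm1\}^n$ with independent coordinates of mean $\pm\gamma$. In the $0/1$ encoding, which we use for polynomials, these are two of the measures $\mu_c$. Let $\tilde\iota\equiv1$, and let the splits be the literals and constants. Every wrapper is then a function $f$ of $x$. Put
$$\operatorname{err}(f)=\tfrac12\mu_+(f=-1)+\tfrac12\mu_-(f=1).$$

**Lemma A.** Let $f$ have size at most $s$, where $s\ge1$.

(a) If $f$ is an $\alpha$-chain or an override chain, then $\operatorname{err}(f)\ge\frac14(2s)^{-1/\kappa}$.

(b) If $f$ is an $\alpha$-chain and $\mu_-(f=-1)\ge2\beta>0$, then $\mu_+(f=-1)\ge\beta(\beta/s)^{1/\kappa}$.

(c) If $f$ is one tree, the KL divergence between its two leaf distributions is at most $\gamma\theta\log(s)/H(p)$.

*Proof.* A nonempty leaf is a subcube, and its indicator has degree equal to its codimension. Given $\beta\le1/2$, put $d=\lfloor\log(s/\beta)/\log(1/p)\rfloor$. Then
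$$sp^{d+1}\le\beta,\qquad\rho^d\ge(\beta/s)^{1/\kappa}.$$
Let $A_0$ be the union of the leaves of codimension greater than $d$. Call the other leaves *short*.

For an $\alpha$-chain, let $P_1$ be the sum over $\mathbb F_2$ of the indicators of the short negative leaves. Then $R_1\subseteq\{f=-1\}\subseteq A_1$. Theorem 3 gives $\mu_+(f=-1)\ge\rho^d(2\beta-\beta)$, which proves (b).

For (a), take $\beta=1/2$. For an $\alpha$-chain, use the list $P_1,1$. For an override chain, list the indicators of the short "accept" and "reject" leaves, from the last tree to the first, followed by $1$. In both cases $f$ is constant on each $R_j$, and $A_N$ is the whole cube. So
$$2\operatorname{err}(f)\ge\sum_j\min\{\mu_+(R_j),\mu_-(R_j)\}\ge\rho^d/2.$$

For (c), remove constant and repeated tests from each path. Let $\bar d$ be the expected depth under $\mu_+$. By the chain rule, the divergence is $\bar d\gamma\theta$, and the entropy of the leaf is $\bar dH(p)\le\log s$. ∎

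### IV.3 From coins to Assumption 1

Fix $\gamma'\in(\gamma,1)$ and a weight $\lambda\in(0,1)$. Write $\bar x$ for the mean coordinate. Restrict the domain to $\{|\bar x|\ge\gamma\}$, and let $y=\operatorname{sign}\bar x$. Assumption 1 holds because $y\bar x\ge\gamma$ everywhere.

Let $\mu'_\pm$ be the coin laws with parameter $\gamma'$, and take
$$\mathsf M=(1-\lambda)\,\mu'_+(\,\cdot\mid\bar x\ge\gamma)+\lambda\,\mu'_-(\,\cdot\mid\bar x\le-\gamma).$$
As $n\to\infty$, the conditioning changes $\mu'_\pm$ by $o(1)$ in total variation. A wrapper on this domain extends to the whole cube. Our coin bounds are independent of $n$ and continuous in their parameters. Letting $n\to\infty$ and then $\gamma'\downarrow\gamma$ therefore transfers them to worst-case sizes under Assumption 1.

With $\lambda=1/2$, Lemma A(a) gives $s\ge\frac12(4\varepsilon)^{-\kappa}$. The log-loss bound follows because each wrong decision costs at least $\log2$. The bound for one tree follows from Lemma A(c) and the Bretagnolle–Huber inequality, $\operatorname{err}\ge\frac14e^{-\mathrm{KL}}$.

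For Theorem 2, take $\lambda=\varepsilon$. In the limit, error at most $\delta\varepsilon$ forces $\mu_-(f=-1)\ge1-\delta$ and $\mu_+(f=-1)\le2\varepsilon$. Lemma A(b) with $\beta=(1-\delta)/2$ gives $s\ge\beta(\beta/(2\varepsilon))^\kappa$. ∎

## V Proof of Theorem 4

For the upper bound, apply Lemma 2 to $bv$ with $m=\lceil2\max\{M,\log(1/\varepsilon)\}\rceil$. By (2), the expected error is at most $2\varepsilon^2\le\varepsilon$.

The lower bound comes from the following lemma.

**Lemma B.** In the coin model with $\gamma\le1/2$, let $f$ be a $k$-chain of size at most $s$. For $0<\beta\le1/8$ and $L=\log_2(ks/\beta)$,
$$\operatorname{err}(f)\ge\tfrac12\exp\big(-7\gamma(4L)^{k-1}\big)-\beta.$$

*Proof.* Let $\nu=(\mu_++\mu_-)/2$. Say that a function from the cube to a finite set has *degree $D$ on $\Omega$* if the indicator of each of its values agrees on $\Omega$ with an $\mathbb F_2$-polynomial of degree at most $D$. A function of several such functions has degree at most the sum of their degrees.

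A *program of width $w$* consists of monotone maps $g_1,\dots,g_N$ of $[w]$ and an output map $o:[w]\to\{\pm1\}$, all depending on $x$. We require that $g_1$ always be a constant map. The program outputs the value of $o\circ g_N\circ\dots\circ g_1$. It has degree $D$ on $\Omega$ if $o$ and every $g_i$ do.

**Start.** The chain is a program of width $k$ with $N\le2s$. Let $d=\lceil3L\rceil$, and let $\Omega$ exclude all leaves of codimension greater than $d$. The program has degree $d$ on $\Omega$, and $\nu(\Omega^c)\le s(3/4)^{3L}\le\beta/k$.

**Removing one grade.** Suppose that $f$ has a program of width $w\ge3$ and degree $D$ on $\Omega$. Define
$$I_i=\begin{cases}g_i([w])&\text{if $g_i$ is not bijective,}\\ g_i(I_{i-1})&\text{otherwise.}\end{cases}$$
Then $|I_i|\le w-1$ and $g_i(I_{i-1})\subseteq I_i$. The grade after step $i$ lies in $I_i$.

Let $r_i:I_i\to[w-1]$ be the rank map. Let $e_i:[w-1]\to I_i$ send $a$ to the element of rank $\min\{a,|I_i|\}$. Put
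$$g'_1\equiv1,\qquad g'_i=r_i\circ g_i\circ e_{i-1},\qquad o'=o\circ e_N.$$
The maps $g'_i$ are monotone, and they track the rank of the old grade. So this is a program of width $w-1$ for $f$.

We now bound its degree. Let $\chi_i$ be a polynomial of degree at most $D$ that indicates, on $\Omega$, that $g_i$ is not bijective. Let $\ell=\lceil2L\rceil$. For $j<i$, put
$$Z_{j,i}=\prod_{a=1}^{\ell}\Big(1+\sum_{u\in U_a}\chi_u\Big),$$
where the $U_a$ are independent uniform subsets of $\{j+1,\dots,i\}$. Put $Z_{i,i}=1$.

At each point of $\Omega$, $Z_{j,i}$ indicates that $g_{j+1},\dots,g_i$ are all bijective, except with probability at most $2^{-\ell}$. We can therefore fix the subsets so that every $Z_{j,i}$ is correct on a set $\Omega'\subseteq\Omega$ with
$$\nu(\Omega\setminus\Omega')\le4s^22^{-\ell}\le\beta/k.$$

The only monotone bijections are the identity and the reversal. Let $\sigma_{j,i}$ be the parity of the number of reversals among $g_{j+1},\dots,g_i$. It has degree $D$ on $\Omega$. For any set $I$, we have on $\Omega'$
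$$\mathbf 1\{I_i=I\}=\sum_{j\le i}Z_{j,i}\cdot\mathbf 1\{g_j\text{ is not bijective, and its image reflected $\sigma_{j,i}$ times is }I\}.$$
So $I_i$ has degree $(\ell+2)D$ on $\Omega'$. Finally, $g'_i$ is a function of $(I_{i-1},g_i)$, and $o'$ is a function of $(I_N,o)$. The new program thus has degree $(\ell+3)D$ on $\Omega'$.

**Two grades.** Since $L\ge4$, after $k-2$ reductions we have a program of width $2$ and degree
$$D=d(\ell+3)^{k-2}\le(4L)^{k-1}$$
on a set $\Omega$ with $\nu(\Omega^c)\le\beta$.

For $\tau=\pm1$, consider the event that $g_j$ is constant and that its value, reflected $\sigma_{j,N}$ times, is sent to $\tau$ by $o$. On $\Omega$, its indicator equals a polynomial $Q_{j,\tau}$ of degree at most $3D$. List these polynomials for $j=N,\dots,1$, followed by $1$.

Let $\tilde f$ output the label $\tau$ of the first nonzero polynomial, labeling the final one arbitrarily. On two grades every non-bijective map is constant, so $\tilde f=f$ on $\Omega$. Theorem 3 gives $\operatorname{err}(\tilde f)\ge\rho^{3D}/2$. The lemma follows from $3\theta\le7\gamma$. ∎

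Take $\beta=\varepsilon$ and transfer as in Section IV.3. Error at most $\varepsilon$ forces
$$7\gamma(4L)^{k-1}\ge\log\frac1{4\varepsilon}\ge\frac13\log\frac1\varepsilon.$$
Hence $L\ge M/84$. ∎

## VI Proof of Proposition 5

Place a variable $x_u$ at each internal node of a complete binary tree of depth $n$. Draw $y$ uniformly from $\{\pm1\}$ and walk down from the root. At node $u$, draw $x_u$ with mean $\gamma y$ and move to the child that it selects. Variables off the walk are independent and uniform. The observation is $(x,y)$, the splits are the literals $\pm x_u$ and the constants, and $\tilde\iota\equiv1$.

At node $u$, the balanced distribution gives each label mass $1/2$, so $x_u$ has edge $\gamma$. Condition (ii) of Soen et al. holds because $1-\tilde\iota^2=0$.

Any other split is either constant at $u$, or equals $1$ with probability in $[q,p]$ under each label. Its pair of probabilities lies in the convex hull of $(0,0),(1,1),(p,q),(q,p)$. Its joint law with $y$ is therefore that of a noisy function of $x_u$. By data processing, $x_u$ minimizes the entropy, and TopDown can grow this tree.

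Now let $f$ use $s$ splits and have error at most $\varepsilon$. Put $d=\lceil\log(s/\varepsilon)/\log(1/p)\rceil$. Replace the walk's variables at depths $d$ and greater by fresh uniform bits, where the root has depth $0$. This affects an input of $f$ with probability at most $sp^d\le\varepsilon$.

The modified data are generated from at most $d$ biased coins and independent noise. The divergence between the two labels is thus at most $d\gamma\theta$, and Bretagnolle–Huber gives $2\varepsilon\ge\frac14e^{-d\gamma\theta}$. Therefore
$$s\ge\varepsilon p^{1-d}\ge\tfrac\varepsilon2(8\varepsilon)^{-\kappa/\gamma}.\qquad∎$$

## VII Proof of Theorem 6

### VII.1 Upper bound

For each vote $v$, we first construct a random wrapper $f$ of size $\exp O(\varepsilon^{-a})$ such that
$$|v(x)|\cdot\Pr[f(x)\ne\operatorname{sign}v(x)]\le\varepsilon/4\qquad\text{for every }x.\tag{6}$$

**One tree.** Take the majority of $r$ sampled splits, with $r$ odd, and also test $b$ to choose the sign of $\alpha$. The left side of (6) is at most $|v|e^{-rv^2/2}\le r^{-1/2}$. So $r=O(\varepsilon^{-2})$ suffices.

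**$k$-chains and override chains.** Use Lemma 2 with $m=\lceil\max\{2(2/\varepsilon)^{1/(k-1)},\log(8/\varepsilon)\}\rceil$, and the inequality $2ue^{-2Ku}\le1/(eK)$.

**$\alpha$-chains.** For all $j\ge0$ with $\gamma_j:=2^j\varepsilon/12\le1$, put $\delta_j=2^{-j-1}$. Apply Lemma 1 with $p_0=1/2$, $p_1=(1+\gamma_j)/2$ and both errors $\delta_j$, to $\omega$ and to its negation. This gives tests $\Phi_j^\pm$ that fire with probability at least $1-\delta_j$ when $\pm v\ge\gamma_j$, and at most $\delta_j$ when $\pm v\le0$.

Output the sign of a firing test with the largest $j$, using $+1$ if there is a tie or no test fires. When $\gamma_j\le|v|<2\gamma_j$, the error probability is at most $\delta_j+\sum_{i\ge j}\delta_i\le3\delta_j$. So the left side of (6) is at most $6\gamma_j\delta_j=\varepsilon/4$. When $|v|<\gamma_0$, (6) is immediate.

The output, encoded as a bit, is a multilinear $\mathbb F_2$-polynomial in the tests. If $\Phi_j^\pm$ has $T_j^\pm$ conjunctions, its expansion has at most $\prod_{j,\pm}(1+T_j^\pm)$ conjunctions. The logarithm of this number and the length of each conjunction are both
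$$O\Big(\sum_j(j+1)/\gamma_j\Big)=O(1/\varepsilon).$$
Use one $\alpha$-tree per conjunction, together with the stump $\alpha=b$.

**Minimax.** Let $\mathcal K$ be the convex hull of the decision functions of wrappers of the stated size. By (6), every vote $v$ admits some $F\in\mathcal K$ with $v(f^*-F)\le\varepsilon/2$ pointwise. The minimax theorem then gives a single $F\in\mathcal K$ with $\mathbb E[h(f^*-F)]\le\varepsilon/2$ for all $h\in\mathcal H$. Closure under negation gives the same bound in absolute value.

Finally, average $\lceil4/\varepsilon^2\rceil$ independent wrappers from the mixture $F$. The expected $L^1(\mathsf M)$ distance of this average from $F$ is at most $\varepsilon/2$. Some realization proves part 1.

### VII.2 Lower bound

Let $\gamma=64\varepsilon$, and let $n$ be the least odd integer with $n\ge\varepsilon^{-2}$. Draw a hidden uniform sign $z$. Given $z$, draw independent signs $x_1,\dots,x_n$ with mean $\gamma z$, and an independent sign $b$ with mean $z/2$. The observation is $(x,b)$. The sensitive attributes are the $x_i$, the black box has $\tilde\iota=b$, and $\mathcal H=\{\pm x_i,\pm b,\pm1\}$.

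Each $x_i$ is uniform, so its parity gap under $F$ is $|\mathbb E[x_iF]|$. The fraction of changed decisions is $(1-\mathbb E[bF])/2$.

**A fair rule.** Let $\hat z=\operatorname{sign}\bar x$. When $b=\hat z=-1$, overturn the rejection with probability $\lambda$. The quantity $\mathbb E[x_iF]$ is affine in $\lambda$ and does not depend on $i$. At $\lambda=0$ it equals $\gamma/2$.

At $\lambda=1$ we have $F=(1+b-\hat z+b\hat z)/2$. Here $\mathbb E[x_i\hat z]=\mathbb E|\bar x|\ge\gamma$, and $\mathbb E[x_ib\hat z]=0$ by sign symmetry. So $\mathbb E[x_iF]\le-\gamma/4$.

Some $\lambda\le2/3$ therefore gives exact parity. The fraction of decisions that it changes is
$$\lambda\,\frac{1+\mathbb E[b\hat z]}4\le\frac23\cdot\frac38=\frac14.$$

**Every nearly fair mixture guesses $z$.** Let $F$ satisfy the two requirements of part 2. Then $\mathbb E[bF]\ge1/4$ and $|\mathbb E[\bar xF]|\le\varepsilon$. Since $\mathbb E|\bar x-\gamma z|\le n^{-1/2}\le\varepsilon$, we get $|\mathbb E[zF]|\le1/32$.

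Write $\mathbb E[F\mid z,b]=A_b+z\Delta_b$. From $\mathbb E[z\mid b]=b/2$,
$$\mathbb E[zF]=\tfrac12\mathbb E[bA_b]+\mathbb E\Delta_b,\qquad\mathbb E[bF]=\mathbb E[bA_b]+\tfrac12\mathbb E\Delta_b.$$
Hence $\frac32\mathbb E\Delta_b=2\mathbb E[zF]-\mathbb E[bF]\le-\frac3{16}$, and so $\Delta_b\le-1/8$ for some value of $b$. Fix that value. Some wrapper $f$ in the mixture then has $\operatorname{err}(-f)\le7/16$ in the coin model.

For one tree, Pinsker's inequality and Lemma A(c) give $\log s=\Omega(\gamma^{-2})$. For $k$-chains, Lemma B with $\beta=1/32$ gives
$$7\gamma\big(4\log_2(32ks)\big)^{k-1}\ge\log\tfrac{16}{15}.$$
Thus $\log s=\Omega(\varepsilon^{-1/(k-1)})$ for small $\varepsilon$. The case $k=2$ covers $\alpha$-chains and override chains. ∎
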